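# How Many Patients Must Be Randomized to Control? Minimax Design of Hybrid Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a trial that has external controls and may assign an expected number $k$ of its own participants to control. We ask who those participants should be and how large $k$ must be. The control outcome regression lies in an arbitrary bounded, symmetric, convex class, and the study propensity score is not modeled.

For any cohort, one convex program gives a design and estimator whose worst-case mean squared error is within a factor of six of the best attainable by any response-adaptive design. The factor tends to one when the bias and the individual weights are negligible. Under random sampling with overlap, we determine the minimax error, up to logarithms, for every such class and every budget, and attain it with a design that assigns patients on arrival.

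With $n$ records in $K$ strata, $\sqrt n<K\le n$, no single-arm trial is root-$n$ consistent, yet $K^2/n$ well-chosen controls are necessary and sufficient, all up to logarithms. In general, the proportion of the control arm that must be retained under the best design is the square of the proportion needed under simple randomization. These savings can disappear without convexity.

## 1. Introduction

Withholding a promising treatment is a central ethical cost of a randomized clinical trial (RCT). In the SUNFISH trial of risdiplam, one third of 180 patients with spinal muscular atrophy received placebo for a year. Hybrid trials try to lower this cost by adding control records from an external source. Valancius et al. (2023) give a causal framework for such trials, and observe that they surrender some randomization and take on statistical models in return.

Their theory treats the allocation as given and assumes that the outcome regression and the study propensity score are estimated at a fast enough product rate. With such rates and overlap, root-$n$ estimation needs no randomized controls at all. The theory therefore cannot say how much randomization is needed when the models are too rich for those rates. This leaves two questions. **(1)** Which participants should be randomized to control? **(2)** How many are needed?

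We answer (1) by solving the minimax design problem for any given cohort (Theorem 1). We answer (2) by finding the minimax error as a function of the control budget and the outcome model, both over all designs and under simple randomization (Theorem 2).

The two sources of information can be far more useful together than apart. Take $K=n^{2/3}$ strata and ignore logarithms. External controls alone give worst-case error $n^{-1/3}$, and $n^{1/3}$ randomized controls alone give error $n^{-1/6}$. The best hybrid trial with that many controls has the product of these errors, $n^{-1/2}$. Simple randomization needs $n^{2/3}$ controls to do as well.

### 1.1 Related Work

Li et al. (2023) derived the efficiency bound for a hybrid trial with given allocation, and Zhu et al. (2026) give power and sample size calculations. Letting external data guide a design is not a new idea. Schmidli et al. (2014) adapt the size of the control arm. Shoji et al. (2026) and Zhang et al. (2026) use historical controls in stratified or covariate-adaptive randomization, and Xin et al. (2026) adapt enrollment in single-arm trials. The preprint arXiv:2612.45279 finds minimax rates when a few patients receive an otherwise absent treatment in a prespecified region without overlap. To our knowledge, no earlier work finds the smallest control arm over all designs for a general outcome model.

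Our estimator extends minimax balancing weights (Donoho, 1994; Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021) by leaving part of the imbalance to randomization. The proof of Theorem 1 joins Donoho's hardest one-dimensional submodel with a design duality in the spirit of Elfving (1952). Armstrong (2022) gives asymptotic efficiency bounds for adaptive experiments.

The closest rate results have no randomized arm. For $K$ strata, Zeng et al. (2024) show that the error is $n^{-1/2}+K/n$ up to a logarithm. Gu et al. (2026) treat general outcome learners without a propensity model. Mou et al. (2022) use the fat-shattering dimension in lower bounds with a known propensity score. Borrowed proof techniques are credited where they are used.

### 1.2 Outline

Section 2 describes the data and the admissible designs. Section 3 treats a given cohort, and Section 4 determines the size of the control arm under random sampling. Sections 5 and 6 give a design pipeline and examples. Proofs are in the Supporting Information.

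## 2. Setting

### 2.1 Data Structure

There are $n\ge2$ independent and identically distributed records. Record $i$ has baseline covariates $X_i$, a source indicator $D_i$, and potential outcomes $Y_i^0,Y_i^1\in[-1,1]$. The $n_{rct}$ trial participants have $D_i=1$. External controls have $D_i=0$ and receive treatment $A_i=0$. We observe $Y_i=Y_i^{A_i}$. Write
$$\pi_d(x)=\Pr(D=1\mid X=x),\qquad q=\Pr(D=1),\qquad m_1(x)=E[Y^1\mid X=x,D=1].$$

**Assumption 1**. *Mean-exchangeability*: $E[Y^0\mid X,D]=m_0(X)$.

**Assumption 2**. *Outcome model*: $m_0\in\mathcal F$, where $\mathcal F$ is a known convex class of functions into $[-1,1]$ with $\mathcal F=-\mathcal F$.

Assumption 1 corresponds to Assumptions 4 and 5 of Valancius et al. Assumption 2 covers stratified and linear models, Hölder, Sobolev and kernel balls, bounded variation classes, and norm-bounded ensembles of trees. No model is placed on $m_1$. As technical conventions, the restriction of $\mathcal F$ to any finite set is closed, and the suprema and minimizers below are measurable.

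### 2.2 Designs

A *design* may inspect all covariates and all external outcomes. It then assigns the participants one at a time, in any order, using any randomized rule based on the outcomes seen so far. It has *budget* $k$ if the expected number of participants assigned to control is at most $k$ under every distribution in the model.

This class includes stratified, covariate-adaptive and response-adaptive randomization. Budget zero is a single-arm trial. *Simple randomization* assigns each participant to control independently with probability $k/n$.

### 2.3 Target Parameter

We consider the average treatment effect in the study population and in the enrolled cohort:
$$\tau=E[Y^1-Y^0\mid D=1],\qquad \tau_c=\frac1{n_{rct}}\sum_iD_i\{m_1(X_i)-m_0(X_i)\}.$$

## 3. Optimal Design for a Given Cohort

Fix $(X_i,D_i)_{i\le n}$ with $n_{rct}\ge1$. In this section, risks and budgets are conditional on these values. Let $\sum_1$ and $\sum_0$ denote sums over participants and over external controls.

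We impute a share $a_i$ of participant $i$'s control outcome from the external records and recover the remaining share $1-a_i$ by randomization. Participants are assigned to control independently with probabilities $e_i$. The estimator is
$$\hat\tau=\frac1{n_{rct}}\sum_iT_i,\qquad 
T_i=\begin{cases}\dfrac{A_iY_i}{1-e_i}-(1-a_i)\dfrac{(1-A_i)Y_i}{e_i},&D_i=1,\\[2mm] a_iY_i,&D_i=0.\end{cases}\tag{1}$$
We set $0/0=0$, so a participant with $a_i=1$ need not be randomized.

Define the imbalance $\|a\|_{\mathcal F}=\sup_{f\in\mathcal F}\sum_ia_if(X_i)$. The bias of $\hat\tau$ is $\sum_ia_im_0(X_i)/n_{rct}$. Bounding each variance by a second moment shows that the mean squared error is at most $Q(a,e)/n_{rct}^2$, where
$$Q(a,e)=\|a\|_{\mathcal F}^2+\sum\nolimits_0a_i^2+\sum\nolimits_1\left\{\frac{(1-a_i)^2}{e_i}+\frac1{1-e_i}\right\}.\tag{2}$$
The function $Q$ is jointly convex. Let $Q^*$ be its minimum over $a\in\mathbb R^n$ and
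$$e\in\mathcal E=\Big\{e\in[0,1]^{n_{rct}}:\sum\nolimits_1e_i\le k\Big\},$$
and put $V(k)=Q^*/n_{rct}^2$. At a minimizer, let $w$ be the largest absolute weight that (1) can give to an outcome. Set $\beta=\|a\|_{\mathcal F}/\sqrt{Q^*}$ and $\omega=w/\sqrt{Q^*}$.

**Theorem 1** *Under Assumptions 1 and 2, let $M(k)$ be the minimax mean squared error for $\tau_c$ over all estimators and all designs with budget $k$. For every cohort and every $k\ge0$,*
$$\frac{V(k)}{\min\{6,\;1+10\beta^2+12\omega+20\omega^2\}}\;\le\;M(k)\;\le\;V(k).$$

The minimizer of (2) uses no outcomes. When $\beta$ and $\omega$ tend to zero, it is asymptotically minimax including the constant, so adapting to outcomes gains nothing.

The theorem needs neither overlap nor any relation between the two sample sizes. We may therefore include $D$ among the covariates. This covers convex relaxations of exchangeability, such as a bound on the difference between the internal and external regressions.

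## 4. The Size of the Control Arm

### 4.1 Minimax Rates

We now return to random sampling.

**Assumption 3**. *Overlap*: for a known $\eta\in(0,1/3]$, $q\ge\eta$ and $\pi_d(X)\le1-\eta$ almost surely.

Let $R(k)$ be the minimax root mean squared error for $\tau$ under Assumptions 1–3, over all estimators and all designs with budget $k$. Let $R_s(k)$ be the corresponding quantity under simple randomization. Theorem 1 does not give a lower bound for either, because propensity weighting and doubly-robust estimators can exploit the randomness of $(X,D)$.

Let $d(\gamma)$ be the largest size of a set on which every function with values in $[-\gamma,\gamma]$ is the restriction of a member of $\mathcal F$. Under Assumption 2, this is the fat-shattering dimension of Kearns and Schapire (1994); see Section S2. Define
$$d_n(\gamma)=\min\{d(\gamma)/n,1\},\qquad \psi(t)=\sup_{0<\gamma\le t}\gamma\,d_n(\gamma),$$
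and
$$\Psi(k)=\psi\big(\min\{1,k^{-1/2}\}\big),\qquad 
\Psi_s(k)=\sup_{0<\gamma\le1}\min\Big\{\gamma\,d_n(\gamma),\frac1{k\gamma}\Big\}.$$

**Theorem 2** *There are constants $c,C>0$, depending only on $\eta$, such that for every class $\mathcal F$ in Assumption 2 and every integer $0\le k\le n/2$,*
$$c\Big\{n^{-1/2}+\frac{\Psi(k)}{\log^2n}\Big\}\le R(k)\le C\big\{n^{-1/2}+\Psi(k)\log^3n\big\}.$$
*The same bounds hold for $R_s(k)$ with $\Psi_s(k)$ in place of $\Psi(k)$. The upper bound for $R(k)$ is attained by a design that assigns participant $i$ using only $(X_j,D_j)_{j\le i}$.*

The class may depend on $n$. To interpret the result, consider a single scale $\gamma$. Even with overlap, the external data can leave the control means of a fraction $d_n(\gamma)$ of participants undetermined by an amount $\gamma$. This contributes bias $\gamma d_n(\gamma)$. A well-placed control arm of size $k$ resolves every scale above $k^{-1/2}$, and no design resolves the scales below it. Simple randomization does worse because it spends most of its controls on participants who were already well matched.

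Now fix a target error $\varepsilon\ge n^{-1/2}$. If $\psi(1)\le\varepsilon$, a single-arm trial reaches it up to logarithms. Otherwise, define the critical scale
$$\gamma_\varepsilon=\inf\{\gamma\in(0,1]:\gamma d_n(\gamma)>\varepsilon\},$$
which is at least $\varepsilon$.

**Corollary 1** *Put $k_{opt}=\gamma_\varepsilon^{-2}$ and $k_{s}=(\varepsilon\gamma_\varepsilon)^{-1}$. For $k$ as in Theorem 2, $R(k)\le C\varepsilon\log^3n$ if $k>k_{opt}$, and $R(k)\ge c\varepsilon/\log^2n$ if $k<k_{opt}$. The same statements hold for $R_s$ with threshold $k_s$. With $k_0=\varepsilon^{-2}$, the order of the control arm needed without borrowing,*
$$\frac{k_{opt}}{k_0}=\Big(\frac{k_s}{k_0}\Big)^2.$$

This square law does not depend on the outcome model. The logarithms enter through the error level. They become logarithmic factors in $k$ wherever $\Psi$ and $\Psi_s$ decay polynomially.

### 4.2 A Sequential Design

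Let $k\ge1$ and $t=k^{-1/2}$. External records can be interleaved at random with arriving participants. For the first $m$ records, let $a^{(m)}$ be the minimizer of smallest Euclidean norm in
$$G_m=\min_a\Big\{\|a\|_{\mathcal F}+t\sum_{i\le m}D_i(1-a_i)\Big\},\tag{3}$$
subject to $0\le a_i\le1$ when $D_i=1$ and $|a_i|\le1/\eta$ when $D_i=0$. Let $U_m=\sum_{i\le m}D_i(1-a_i^{(m)})$.

When record $m>n/2$ arrives, keep only its own weight, and set
$$a_m=a_m^{(m)},\qquad u_m=D_m(1-a_m),\qquad e_m=\frac{u_m}2\min\Big\{1,\frac{km}{nU_m}\Big\}.\tag{4}$$
Earlier participants all receive treatment. The estimator is (1) applied to the records $m>n/2$ and truncated to $[-2,2]$. Neither the design nor the estimator requires an estimate of $\pi_d$ or knowledge of $d(\gamma)$.

### 4.3 Efficiency

Past the threshold, the design of Section 3 pays no logarithmic price.

**Corollary 2** *Under Assumptions 1–3, suppose that $1\le k=o(n)$ and $\Psi(k)\log^3n=o(n^{-1/2})$. Then*
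$$nV(k)\le q^{-2}E\Big[\frac{\pi_d(X)}{1-\pi_d(X)}\Big]+o_p(1).$$

The leading term is the efficiency bound of Li et al. (2023) with every participant treated, unit conditional variances and a constant effect. A vanishing fraction of controls thus reaches this single-arm benchmark, even in models where single-arm trials are not root-$n$ consistent.

### 4.4 The Role of Convexity

Let $X\in\{-1,1\}^K$ and $\varphi_S(x)=\prod_{j\in S}x_j$. Consider a model with one unknown interaction,
$$\mathcal F_K=\{b_0+b_1\varphi_S:\ |b_0|+|b_1|\le1,\ S\subseteq\{1,\dots,K\}\}.$$
This class is symmetric but not convex.

**Theorem 3** *The fat-shattering dimension of $\mathcal F_K$ is $O(K)$ at every scale. Nevertheless, under Assumptions 1 and 3 with $m_0\in\mathcal F_K$ and $1\le K\le n$,*
$$R(k)\ge c\min\{K/n,\;k^{-1/2}\}.$$

When $K\gg\sqrt n$, root-$n$ estimation in this model requires a constant fraction of participants on control. For any class of dimension $O(K)$ that satisfies Assumption 2, $K^2/n$ controls suffice up to logarithms.

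## 5. Design Pipeline

Investigators first choose $X$, for example from the selection diagram of Valancius et al. They then specify $\mathcal F$, including any allowance for departures from exchangeability. If baseline data are available before assignment, they compute $V(k)$ and take the smallest budget that gives the required precision. By Theorem 1, the same curve certifies which precisions no design can reach. If patients must be assigned on arrival and Assumption 3 holds, they can use (4).

For the design of Section 3, put $S^2=Q^*-\|a\|_{\mathcal F}^2$ and $x=\log(2/\alpha)$. Since $|T_i-ET_i|\le2w$, Bernstein's inequality shows that
$$\hat\tau\pm n_{rct}^{-1}\big\{\|a\|_{\mathcal F}+S\sqrt{2x}+2wx/3\big\}$$
covers $\tau_c$ with probability at least $1-\alpha$ at every sample size.

## 6. Examples

**Strata.** Let $\mathcal F$ contain all functions from $K$ strata into $[-1,1]$, with $\sqrt n<K\le n$. Then $d(\gamma)=K$ for $\gamma\le1$. For $k\ge1$ we obtain the following orders, up to logarithms.

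| Study | Error in addition to $n^{-1/2}$ | Controls needed for error $n^{-1/2}$ |
|---|---|---|
| Single arm with external controls | $K/n$ | not attainable |
| RCT alone | $k^{-1/2}$ | $n$ |
| Hybrid, simple randomization | $\min\{K/n,\sqrt{K/(nk)}\}$ | $K$ |
| Hybrid, optimal design | $(K/n)\,k^{-1/2}$ | $K^2/n$ |

The upper bounds also hold for the members bounded by one of any $K$-dimensional linear model, with no condition on the design matrix.

**Smooth effects within strata.** Suppose that within each stratum, $m_0$ is an $s$-Hölder function on $[0,1]^p$, with $s>p$. Then $d(\gamma)\asymp K\gamma^{-p/s}$, and
$$\Psi(k)\asymp\min\{(K/n)k^{-(1-p/s)/2},\,k^{-1/2}\}.$$
The control arm needed for root-$n$ estimation has size $\min\{n,(K^2/n)^{s/(s-p)}\}$, up to logarithms.

**Rough models.** If $d(\gamma)\asymp\gamma^{-r}$ with $r>2$, then $\Psi(k)\asymp\min\{n^{-1/r},k^{-1/2}\}$. Here no hybrid design improves, beyond logarithms, on the better of the single-arm and RCT-only analyses.

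## 7. Discussion

A randomized control arm has a role even when the external controls are exactly exchangeable and overlap holds. It supplies control outcomes for the participants whom a rich model cannot match. For symmetric convex models, our results identify those participants and determine how many of them must be randomized.

There are several limitations. Theorem 2 has a logarithmic gap, assumes sources of comparable size, and takes the worst case over covariate distributions. A particular cohort may need far fewer controls, which Theorem 1 will reveal. Criterion (2) guards against the largest variance allowed by the outcome range, and is conservative when outcomes are less variable. Finally, a small targeted control arm has little power to detect unmeasured confounding. Protection against such confounding must be written into $\mathcal F$ before the budget is chosen.

## Supporting Information

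All lower bounds use outcomes in $\{-1,1\}$. The Kullback–Leibler divergence of a sign with mean $\mu$ from a fair sign satisfies
$$\frac{\mu^2}2\le \mathrm{kl}(\mu)=\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}\le\mu^2\log2.\tag{S1}$$

### S1. Proof of Theorem 1

The upper bound was shown in Section 3.

**Duality.** Identify $\mathcal F$ with its restriction to the cohort, a compact convex subset of $\mathbb R^n$. On the closed convex cone of triples $(\rho,f,g)$ with $\rho\ge0$, $f\in\rho\mathcal F$ and $g\in\mathbb R^{n_{rct}}$, define
$$I_e=\sum\nolimits_0f_i^2+\sum\nolimits_1\{e_if_i^2+(1-e_i)g_i^2\},\qquad 
\Lambda_e=2\sum\nolimits_1(f_i+g_i)-\rho^2-I_e.$$
Whenever $Q(a,e)$ is finite, expanding the squares gives
$$\begin{aligned}Q(a,e)-\Lambda_e={}&(\|a\|_{\mathcal F}-\rho)^2+2\Big(\rho\|a\|_{\mathcal F}-\sum_ia_if_i\Big)+\sum\nolimits_0(a_i+f_i)^2\\
&+\sum\nolimits_1\Big[\frac{(1-a_i-e_if_i)^2}{e_i}+\frac{\{1-(1-e_i)g_i\}^2}{1-e_i}\Big].\end{aligned}\tag{S2}$$
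Every term on the right is nonnegative.

Fix $e$ with all $e_i<1$. Since $|f_i|\le\rho$, the function $\Lambda_e$ tends to $-\infty$ as $\rho+|g|\to\infty$. It therefore has a maximizer, at which $g_i=1/(1-e_i)$. Put $a_i=-f_i$ for external controls and $a_i=1-e_if_i$ for participants.

The gradient of $\Lambda_e$ in $(\rho,f)$ is then $(-2\rho,2a)$. Optimality over the cone gives $\sum_ia_if_i=\rho^2$ and $\|a\|_{\mathcal F}\le\rho$. Hence $\|a\|_{\mathcal F}=\rho$, and (S2) vanishes. It follows that $\min_aQ(a,e)=\max\Lambda_e$. If some $e_i=1$, both sides are infinite.

The function $\Lambda_e$ is affine in $e$ and concave in $(\rho,f,g)$, and $\mathcal E$ is compact and convex. Sion's minimax theorem gives
$$Q^*=\max_{\rho,f,g}\ \min_{e\in\mathcal E}\Lambda_e.$$
The maximum is attained because $\min_e\Lambda_e\le\Lambda_0$, which tends to $-\infty$.

Fix a maximizer. By concavity and symmetry we may average $g$ over participants with equal covariates, so that $g$ is a function of $X$. Put $I=\max_{e\in\mathcal E}I_e$. Optimality under rescaling, and the choice $e=0$, give respectively
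$$\sum\nolimits_1(f_i+g_i)=\rho^2+I=Q^*,\qquad \max_ig_i^2\le I.$$

**A submodel.** Let $P_\theta$ have $m_0=-\theta f$ and $m_1=\theta g$ on the cohort. This lies in the model when $|\theta|\rho\le1$ and $|\theta|\max_i|g_i|\le1$, and it has $\tau_c=\theta Q^*/n_{rct}$.

Write $h_i=g_i$ if $A_i=1$ and $h_i=-f_i$ otherwise. For any design, the likelihood ratio of $P_\theta$ to $P_0$ is $\prod_i(1+\theta h_iY_i)$. The vector with entries $P_\theta(A_i=0)$ belongs to $\mathcal E$, so
$$E_\theta\sum_ih_i^2\le I\le Q^*.\tag{S3}$$

**The factor six.** Let $\theta=\sigma/\sqrt{3Q^*}$ for a fair sign $\sigma$, and let $\bar\sigma$ be the posterior mean of $\sigma$. The mutual information between $\sigma$ and the data equals $E\,\mathrm{kl}(\bar\sigma)$, which is at least $E\bar\sigma^2/2$.

It is also at most the average divergence of $P_\theta$ from $P_0$. By the chain rule, (S1) and (S3), that average is at most $(\log2)/3$. The Bayes risk for $\tau_c$ is therefore
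$$\frac{V(k)}3(1-E\bar\sigma^2)\ge\frac{V(k)}3\Big(1-\frac{2\log2}3\Big)\ge\frac{V(k)}6.$$

**The sharp factor.** Let $(a,e)$ minimize $Q$. Strong duality makes (S2) vanish and makes $e$ maximize $\sum_1e_i(f_i^2-g_i^2)$ over $\mathcal E$. Thus $\rho=\|a\|_{\mathcal F}$ and $|g_i|\le w$. Also $|f_i|\le w$ for external controls and for participants with $e_i>0$.

Consider a participant with $e_i=0$.

- If some $e_j>0$, optimality against moving mass from $j$ to $i$ gives $f_i^2-g_i^2\le f_j^2-g_j^2$.
- If $e=0$ and $k>0$, optimality gives $f_i^2\le g_i^2$.
- If $k=0$, the participant is never a control.

In all cases $h_i^2\le2w^2$ almost surely.

Set $\theta_0^{-2}=\rho^2+2w^2+w\sqrt{Q^*}$. The score is a sum of martingale differences, so for $|\theta|\le\theta_0$ the Fisher information is
$$E_\theta\sum_i\frac{h_i^2}{1-\theta^2h_i^2}\le\frac{Q^*}{1-2w^2\theta_0^2}\le Q^*(1+2\omega).$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\theta$ below by the reciprocal of the average Fisher information plus the information of the prior. The squared cosine prior on $[-\theta_0,\theta_0]$ has information $\pi^2\theta_0^{-2}=\pi^2Q^*(\beta^2+2\omega^2+\omega)$. Hence
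$$M(k)\ge\frac{V(k)}{1+2\omega+\pi^2(\beta^2+2\omega^2+\omega)},$$
which proves the claim since $\pi^2<10$. $\square$

### S2. Existence of Partially Balancing Weights

We first verify that $d(\gamma)$ is the usual fat-shattering dimension. Suppose that on a finite set there are levels $r_i$ such that each sign vector $\sigma$ has an $f_\sigma\in\mathcal F$ with $\sigma_i\{f_\sigma(x_i)-r_i\}\ge\gamma$. Then $(f_\sigma-f_{-\sigma})/2\in\mathcal F$ has signs $\sigma$ and absolute values at least $\gamma$. The convex hull of these vectors has support function at least $\gamma\|\cdot\|_1$, so it contains the cube of radius $\gamma$. The converse is immediate.

The next lemma is the disambiguation argument of Alon et al. (2021).

**Lemma 1** *Fix $x_1,\dots,x_m$ with $m\le n$, and $s,h>0$. There is a family $\mathcal B$ of subsets of $\{1,\dots,m\}$ with $\log|\mathcal B|\le2n\,d_n(h/2)\log^2(n+1)$ such that each $f\in\mathcal F$ has a $B\in\mathcal B$ satisfying*
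$$\{i:f(x_i)\ge s+h\}\subseteq B\subseteq\{i:f(x_i)>s\}.$$

**Proof.** Say that $f$ labels $i$ with $+$ if $f(x_i)\ge s+h$ and with $-$ if $f(x_i)\le s$. For $H\subseteq\mathcal F$, let $N(H,i)$ count the subsets of $\{i,\dots,m\}$ on which $H$ realizes every labeling. Such subsets have size at most $d=nd_n(h/2)$, so $N(\mathcal F,1)\le(n+1)^d$.

If $H_\pm$ consists of the members of $H$ that label $i$ with $\pm$, then
$$N(H_+,i+1)+N(H_-,i+1)\le N(H,i).$$
Indeed, a set counted twice on the left is counted on the right both with and without $i$.

Given $f$, start from $H=\mathcal F$ and visit $i=1,\dots,m$. Guess the label whose count on the left is larger, choosing $+$ in a tie. If $f$ has the opposite label, correct the guess and replace $H$ by the corresponding $H_\pm$. Otherwise keep $H$.

The count never increases and is at least halved by each correction. It stays at least one because $f\in H$. There are therefore at most $d\log_2(n+1)$ corrections. Let $B$ be the set of indices whose final label is $+$. It has the required inclusions and is determined by the positions of the corrections. Hence $|\mathcal B|\le(n+1)^{d\log_2(n+1)}$. $\square$

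**Lemma 2** *Let Assumptions 2 and 3 hold, and let $m\le n$ and $t,\kappa\in(0,1]$. Let $G$ be the minimum of the objective in (3), subject to $0\le a_i\le1$ when $D_i=1$ and*
$$|a_i|\le\frac{\pi_d(X_i)}{1-\pi_d(X_i)}+\kappa\quad\text{when }D_i=0.$$
*Then $(EG^2)^{1/2}\le C_{\eta,\kappa}\{1+n\psi(t)\log^3n\}$.*

**Proof.** Condition on the covariates, and put $\xi_i=\{D_i-\pi_d(X_i)\}/\{1-\pi_d(X_i)\}$. These variables are independent and centered, and $\xi_i=1$ when $D_i=1$. Every vector
$$a_i=(1-u_i)\xi_i+v_i,\qquad 0\le u_i\le1,\quad |v_i|\le\kappa(1-D_i),$$
is feasible, with objective at most $\|a\|_{\mathcal F}+t\sum_i|\xi_i|u_i$. Exchanging the minimum over $(u,v)$ with the maximum over $f$ gives
$$G\le\max_{f\in\mathcal F}\sum_i\big[\min\{\xi_if_i,t|\xi_i|\}-\kappa(1-D_i)|f_i|\big]
\le\max_{f\in\mathcal F}\sum_i\big[\xi_i\bar f_i-\kappa(1-D_i)|\bar f_i|\big],$$
where $\bar f$ is $f$ truncated to $[-t,t]$. This is the step at which the option to randomize removes the scales above $t$.

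The last expression is an offset process in the spirit of Liang et al. (2015). Splitting $\bar f$ into positive and negative parts and using symmetry, it suffices to bound
$$W=\max_{f\in\mathcal F}\sum_i\zeta_i\bar f_i^{\,+},\qquad \zeta_i=\pm\xi_i-\kappa(1-D_i),$$
for each choice of sign. Here $|\zeta_i|\le1/\eta$ and $E\zeta_i\le-\kappa\eta$.

Set $\delta=\kappa\eta^2/2$, $s_l=t(1+\delta)^{-l}$ and $h_l=s_{l-1}-s_l=\delta s_l$. For $l\ge1$, let $\mathcal B_l$ be given by Lemma 1 with $(s,h)=(s_l,h_l)$. These families do not depend on the $D_i$. Given $f$, choose the corresponding sets $B_l$ and put
$$\tilde f_i=\sum_{l\ge1}h_l\,1(i\in B_l).$$
If $f_i\le0$, then $\tilde f_i=0$. If $\bar f_i^{\,+}\in(s_j,s_{j-1}]$, then $i\in B_l$ for $l>j$ and $i\notin B_l$ for $l<j$, so $\tilde f_i\in\{s_j,s_{j-1}\}$. In both cases $|\bar f_i^{\,+}-\tilde f_i|\le\delta\tilde f_i$. With $z_i=\zeta_i+\kappa\eta/2$, it follows that
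$$0\le W\le\sum_{l\ge1}h_lZ_l^+,\qquad Z_l=\max_{B\in\mathcal B_l}\sum_{i\in B}z_i.$$

For $\lambda=\kappa\eta^3$, Hoeffding's lemma gives
$$Ee^{\lambda z_i}\le\exp\{-\lambda\kappa\eta/2+\lambda^2/(2\eta^2)\}=1.$$
A union bound gives $\Pr(\lambda Z_l>\log|\mathcal B_l|+x)\le e^{-x}$. The $L_2$ norm of $Z_l^+$ is therefore at most $(\log|\mathcal B_l|+2)/\lambda$.

There are at most $C_{\eta,\kappa}\log n$ levels with $h_l\ge1/n$. For each of them, Lemma 1 gives $h_l\log|\mathcal B_l|\le4n\psi(t)\log^2(n+1)$. The remaining levels have $\log|\mathcal B_l|\le n$ and $\sum h_l\le C_{\eta,\kappa}/n$. Since $\sum_lh_l=t\le1$, Minkowski's inequality completes the proof. $\square$

For $\kappa=1$, the feasible set of Lemma 2 is contained in that of (3). Hence
$$\Gamma:=\max_{m\le n}(EG_m^2)^{1/2}\le C\{1+n\psi(t)\log^3n\}.\tag{S4}$$

### S3. Proof of the Upper Bounds in Theorem 2

Each estimator below divides by the number of participants it uses and is truncated to $[-2,2]$; it is set to zero if that number is zero. The number is at least $\eta n/4$ except with probability at most $e^{-\eta n/16}$. It is therefore enough to bound the $L_2$ norm of $\sum(T_m-\tau D_m)$ and divide by $n$.

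**The sequential design.** We use a reverse martingale, as in Aden-Ali et al. (2023). Let $\mathcal G_m$ consist of the events determined by $(X_i,D_i)_{i\le n}$ that are invariant under permutations of the first $m$ records. The minimizer $a^{(m)}$ is uniquely defined and hence permutation equivariant. Exchangeability gives
$$E[u_m\mid\mathcal G_m]=\frac{U_m}m,\qquad 
\big|E[a_mm_0(X_m)\mid\mathcal G_m]\big|=\frac1m\Big|\sum_{i\le m}a_i^{(m)}m_0(X_i)\Big|\le\frac{G_m}m.\tag{S5}$$
The first identity and (4) show that $Ee_m\le k/(2n)$, so the design has budget $k$.

Let $\bar T_m$ be the mean of $T_m$ given all covariates and source indicators. With sums over $m>n/2$,
$$\sum(T_m-\tau D_m)=\sum(T_m-\bar T_m)+\sum D_m\{m_1(X_m)-m_0(X_m)-\tau\}+\sum a_mm_0(X_m).\tag{S6}$$

The terms of the first sum are conditionally independent, with variances at most $\eta^{-2}+2+u_m^2/e_m$. Since $U_m\le\sqrt k\,G_m$, (S5) gives
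$$E\frac{u_m^2}{e_m}=2E\Big[u_m\max\Big\{1,\frac{nU_m}{km}\Big\}\Big]\le2+\frac{2n\,EU_m^2}{km^2}\le2+\frac{8\Gamma^2}n.$$
The first sum thus has $L_2$ norm at most $C(\sqrt n+\Gamma)$. The second has independent, centered, bounded terms, and norm at most $C\sqrt n$.

In the third sum, $a_mm_0(X_m)$ is bounded by $1/\eta$ and is $\mathcal G_{m-1}$-measurable. The fields $\mathcal G_m$ decrease in $m$, so the variables $a_mm_0(X_m)-E[a_mm_0(X_m)\mid\mathcal G_m]$ are orthogonal. By (S5), the third sum has norm at most $\sqrt n/\eta+\Gamma$.

Applying (S4) with $t=k^{-1/2}$ proves the upper bound for $R(k)$ when $k\ge1$.

**Simple randomization, and the case $k=0$.** Put $t=\min\{1,1/(2k\Psi_s(k))\}$, with $1/0=\infty$. For $\gamma\le t$ we have $1/(k\gamma)>\Psi_s(k)$, so the definition of $\Psi_s$ forces $\gamma d_n(\gamma)\le\Psi_s(k)$. Thus $\psi(t)\le\Psi_s(k)$. Use all $n$ records in (1), with $a=a^{(n)}$ and $e_i=k/n\le1/2$.

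If $t<1$, the third sum in (S6) is at most $G_n$ in absolute value, and
$$\sum\nolimits_1\frac{(1-a_i)^2}{e_i}\le\frac{nU_n}k\le\frac{nG_n}{kt}=2n\Psi_s(k)G_n\le G_n^2+n^2\Psi_s(k)^2.$$
If $t=1$, omit the internal control term from (1). The conditional bias of the sum is then at most $\|a\|_{\mathcal F}+U_n=G_n$, and its conditional variance is at most $Cn$.

In both cases the $L_2$ norm is at most $C\{\sqrt n+\Gamma+n\Psi_s(k)\}$, and (S4) applies. Since $\Psi_s(0)=\Psi(0)$, this also bounds $R(0)$. $\square$

### S4. Proof of the Lower Bounds in Theorem 2

We use the standard reduction to testing. Suppose that two priors, indexed by $\sigma=\pm1$, each give probability at least $1-p$ to $\sigma\tau\le-\Delta$. Suppose also that the resulting data distributions are within $v$ in total variation. Testing by the sign of an estimator shows that its root mean squared error is at least $\Delta\{(1-v)/2-p\}^{1/2}$ somewhere in the model.

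First take $D$ independent of $X$ with $q=1/2$, $m_0=0$ and $m_1=-\sigma/(10\sqrt n)$. By (S1) and Pinsker's inequality, $v<0.15$. This gives the term $cn^{-1/2}$.

Next fix $\gamma\in(0,1]$ and $0\le\rho\le d_n(\gamma)$. Require $k\gamma^2\le1$ for general designs and $k\gamma^2\rho\le1$ for simple randomization. The suprema of $\gamma\rho$ under these constraints are $\Psi(k)$ and $\Psi_s(k)$. It therefore suffices to prove the lower bound $c\gamma\rho/\log^2n$.

If $n\rho<5000$, the term $cn^{-1/2}$ already does this. Otherwise let $J=\lfloor(n\rho-1)/2\rfloor$, so that $\max\{2000,n\rho/3\}\le J\le n\rho/2$. Choose $2J+1$ points $x_0$ and $x_j,x_j'$, $1\le j\le J$, on which $\mathcal F$ contains the cube of radius $\gamma$.

**The priors.** We use moment matching, following Wu and Yang (2019) and Zeng et al. (2024). Let $L=\lceil\log_2n\rceil$. Map the $L+1$ extreme points of the degree-$L$ Chebyshev polynomial affinely to $[L^{-2},1]$, and let $\nu_0,\dots,\nu_L$ be the Lagrange weights for evaluation at zero.

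These weights alternate in sign. Their total absolute value $H$ is therefore the absolute value at zero of the rescaled Chebyshev polynomial:
$$H=\cosh\Big(L\log\frac{L+1}{L-1}\Big)\le\cosh(\log9)<5.$$
Let $z$ equal the $l$th node with probability $|\nu_l|/H$, and let $s$ be the sign of that $\nu_l$. Then
$$E[s\,P(z)]=P(0)/H\quad\text{for every polynomial }P\text{ of degree at most }L.\tag{S7}$$
In particular, $Es\ge1/5$.

Draw independent copies $(z_j,s_j)$ and set
$$\Pr(X=x_j,D=1)=\frac1{2nL^2},\qquad \Pr(X=x_j,D=0)=\frac{z_j}{2n},\qquad \Pr(X=x_j',D=0)=\frac{1-z_j}{2n}.$$
Put the remaining mass at $x_0$ so that $q=1/2$. Then $\pi_d(x_j)\le1/2$, $\pi_d(x_j')=0$ and $\pi_d(x_0)\le2/3$, so Assumption 3 holds.

Let $m_1=0$. Choose $m_0\in\mathcal F$ with $m_0(x_j)=\sigma s_j\gamma/10$ and $m_0(x_j')=m_0(x_0)=0$. Then
$$\sigma\tau=-\frac{\gamma}{10nL^2}\sum_js_j.$$
By Chebyshev's inequality, $\sum_js_j\ge J/10$ except with probability at most $100/J\le0.05$. We may thus take $\Delta=\gamma\rho/(300L^2)$ and $p=0.05$.

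**The internal controls.** Consider a modified experiment that runs the same design but replaces each internal control outcome by a fair sign. Fix $\sigma$ and all $(z_j,s_j)$. By the chain rule and (S1), the divergence of the true experiment from the modified one is at most $\gamma^2/100$ times the expected number of internal controls at $x_1,\dots,x_J$.

This expectation is at most $k$ for any design, and at most $k\rho$ under simple randomization. The divergence is therefore at most $0.01$, and the total variation distance is at most $0.071$. The same bound holds after averaging over either prior.

**The external controls.** The modified experiment is a randomization, not depending on $\sigma$, of all $(X_i,D_i)$ and the external outcomes. Condition on the source indicators and on the covariates with each $x_j$ merged with $x_j'$. The law of these variables depends on neither $\sigma$ nor $(z_j,s_j)$. Given them, data from different pairs $\{x_j,x_j'\}$ are independent under the prior, and outcomes at $x_0$ are fair signs.

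Suppose that a pair contains $r\le L$ external records. Consider a particular configuration with $r_+$ positive and $r_-$ negative outcomes at $x_j$. Its probability is
$$2^{-r}E\big[z^{r_++r_-}(1-z)^{r-r_+-r_-}(1+\sigma s\gamma/10)^{r_+}(1-\sigma s\gamma/10)^{r_-}\big].$$
The product of the last two factors has the form $c_0+c_1\sigma s$. If $r_++r_-=0$, then $c_1=0$. Otherwise the polynomial in $z$ vanishes at zero, and (S7) removes the term containing $\sigma$.

The two conditional laws therefore coincide unless some pair contains more than $L$ external records. That event has probability at most
$$J\binom n{L+1}(2n)^{-L-1}\le\frac1{(L+1)!}<0.01.$$
Altogether $v\le2(0.071)+0.01<0.16$, and the testing bound completes the proof. $\square$

### S5. Proofs of the Corollaries

For Corollary 1, let $\mathcal S=\{\gamma\in(0,1]:\gamma d_n(\gamma)>\varepsilon\}$. By definition, $\Psi(k)>\varepsilon$ exactly when some $\gamma\in\mathcal S$ has $k\le\gamma^{-2}$. Likewise, $\Psi_s(k)>\varepsilon$ exactly when some $\gamma\in\mathcal S$ has $k<1/(\varepsilon\gamma)$. Since $\gamma_\varepsilon=\inf\mathcal S$, Theorem 2 gives the result.

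For Corollary 2, fix $\kappa$ and take the minimizer in Lemma 2 with $m=n$ and $t=k^{-1/2}$. Then $G=o_p(\sqrt n)$. For participants, put $u_i=1-a_i$, $U=\sum_1u_i\le\sqrt k\,G$ and $e_i=(u_i/2)\min\{1,k/U\}$. Then $e\in\mathcal E$ and
$$\sum\nolimits_1\frac{u_i^2}{e_i}\le2\sqrt k\,G+2G^2,\qquad \sum\nolimits_1\frac1{1-e_i}\le n_{rct}+k.$$
Hence
$$Q^*\le n_{rct}+\sum\nolimits_0\Big\{\frac{\pi_d(X_i)}{1-\pi_d(X_i)}+\kappa\Big\}^2+o_p(n).$$
Apply the law of large numbers, let $\kappa$ decrease to zero, and use $\pi_d+\pi_d^2/(1-\pi_d)=\pi_d/(1-\pi_d)$. $\square$

### S6. Proof of Theorem 3

For fixed $S$, comparing $b_0+b_1\varphi_S$ with given levels at $d$ points produces at most $(d+1)^2$ patterns, since each comparison is a half-plane in $(b_0,b_1)$. Shattering $d$ points thus requires $2^d\le2^K(d+1)^2$, so $d=O(K)$.

The risk bound uses a mixture over a hidden direction, as in lower bounds for sparse regression (Cai and Guo, 2017). Let $b>0$ satisfy $b^2=\min\{K/n,k^{-1/2}\}/200$. Let $X$ be uniform and $Y^1$ an independent fair sign. For a uniformly chosen nonempty $S$, set
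$$\pi_d=(1+b\varphi_S)/2,\qquad m_0=\sigma b(\varphi_S+b).$$
These distributions are in the model and have $\tau=-2\sigma b^2$.

With $\delta=2D-1$, the density of $(X,\delta,Y^0)$ relative to the uniform distribution is $p_\sigma+\varphi_Sh$, where
$$p_\sigma=1+\sigma b^2(1+\delta)y,\qquad h=b\delta+\sigma by+\sigma b^3\delta y.$$
Here $\int h^2/p_\sigma\le3b^2$. The $\varphi_S$ are centered and orthonormal. For $n$ records with all potential outcomes revealed, the chi-squared divergence of the mixture from $p_\sigma^{\otimes n}$ is therefore
$$\frac{(1+\int h^2/p_\sigma)^n-1}{2^K-1}\le\frac{e^{3K/200}-1}{2^K-1}\le\frac3{200\log2}.$$
Their total variation distance is at most $0.074$. The same bound holds for the data produced by any design, which are a randomization of these complete records.

Given a design with budget $k$, stop it from assigning more than $20k$ controls. By Markov's inequality, this changes the data distribution under either mixture by at most $0.05$ in total variation.

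Under $p_\sigma$, external and treated outcomes are fair signs, and internal controls have mean $2\sigma b^2$. For the stopped design, the divergence from the experiment in which all outcomes are fair signs is at most $80kb^4\le0.002$. The total variation distance is thus at most $0.032$.

The two mixtures are therefore within $2(0.05+0.074+0.032)<1/3$ under the original design. The testing bound of Section S4, with $\Delta=2b^2$ and $p=0$, proves the theorem. $\square$
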